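# A threshold and a logarithmic rate for computing the slope of a hidden linear homoscedastic region in Gaussian data

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a Gaussian linear homoscedastic model that holds only on an unknown region of the space of $p$ standard Gaussian covariates. Nothing is assumed about the response elsewhere. The region contains a cylinder of unknown orientation over a fixed, known set $A\subset\mathbb R^r$, which is convex or bounded and has nonempty interior. The parameters are bounded, and an estimator returns a list of bounded size. With $N=p^\kappa$ observations and $\kappa>1$, exhaustive search has error $O(\sqrt{p/N})$.

Let $k$ be the least degree of a polynomial that is nonpositive outside $A$ and has a positive Gaussian mean. We construct a polynomial-time estimator with error $O(1/\sqrt{\log p})$ for every $\kappa>\max(1,k/2)$. We prove matching lower bounds for statistical query algorithms and for low-degree tests. In these two models the logarithmic rate cannot be improved for any fixed $\kappa$, and, except for critical shapes $A$, consistency fails when $\kappa<k/2$.

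*Keywords:* Change detection; Gaussian linear model; Robust regression; Computational lower bounds

## 1 Introduction

A linear model is often valid on only part of the data, and its slope is wanted nevertheless. Bardet [1] met this situation when reading a fractal dimension from a log-log plot. He proposed a criterion for selecting the largest linear homoscedastic region, with no parametric model outside it. His analysis uses three pieces of information: the observations are ordered, one point of the region is known, and the departure from the model accumulates energy linearly after each break.

With many covariates, the first two are rarely available. The break may occur along an unknown combination of the covariates, or along several. The third cannot be checked, since it concerns the part of the data that one declines to model. Without it the region is not identifiable, but the slope may still be. How well can the slope be estimated when all three are removed?

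Several neighbouring problems have been studied. Change-plane regression [17] has an unknown direction, with a linear model on both sides. Conditional linear regression searches for a well-fitted subpopulation described by a Boolean formula [4] or by an axis-parallel box [16]. List-decodable regression [18] allows arbitrary outliers, but its error does not tend to zero in the presence of noise. When each response is corrupted with a bounded probability, Diakonikolas *et al.* [7] obtain optimal rates together with computational barriers.

The closest results concern binary responses. Diakonikolas, Ren and Zarifis [13] show that learning a Gaussian half-space of small mass $\alpha$, with no wrong label inside it, has statistical query complexity $p^{\Theta(\log(1/\alpha))}$ at fixed accuracy. For intersections of half-spaces and low-dimensional convex sets, the algorithms of [8] have an exponent of $p$ that grows with the required accuracy. Exact exponents are known for multi-index models [6], where the whole conditional law of the response depends on a few directions. Here the departure may depend on all $p$ covariates.

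We work with standard Gaussian covariates, Gaussian errors inside the region, and bounded parameters. The region contains a cylinder over a fixed convex or bounded shape $A$. Estimators return a list of bounded size, because disjoint regions may carry different models. For $N=p^\kappa$ we obtain three results.

- Without a constraint on computation, the parametric rate $\sqrt{p/N}$ is attained (Theorem 3.1).
- In polynomial time, the rate $1/\sqrt{\log p}$ is attained as soon as $\kappa>\max(1,k/2)$, where $k=k(A)$ is defined in (2.2) (Theorem 3.2). Thus one fixed power of $p$ gives consistency.
- For statistical query algorithms and low-degree tests, no polynomial sample size improves this rate. Unless $A$ is critical, $\kappa<k/2$ does not allow consistency (Theorem 3.3).

The reason for the logarithm lies in the tails. Among the responses close to a large value $y$, the covariates of the linear region are shifted by about $y\theta$, where $\theta$ is the slope. The other observations can hide this shift only by outnumbering them. The selected covariates then avoid the region, and their moments of order at most $k$ reveal part of its orientation. Since $y$ can be of order $\sqrt{\log p}$, slopes of order $1/\sqrt{\log p}$ become visible. Lemma 5 makes this alternative precise, and it is the main new step.

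The other tools are borrowed. One-sided polynomials are used in [10, 13]. The enlargement of a subspace through conditional moments comes from [6, 9], and the estimation of unfolded Hermite tensors from [6]. The polynomial filter follows [12]. A location is read from a Gaussian tail in [5]. The lower bounds use the hidden-direction construction of [11] and the moment calculation of [3].

Section 2 states the assumptions. Section 3 defines the estimator and gives the results. Section 4 evaluates the threshold for one break and for two breaks, and Section 5 contains the proofs.

## 2 Assumptions

We write $\gamma$ for the standard Gaussian measure on any Euclidean space, and $G$ for a standard Gaussian vector of $\mathbb R^r$. For an affine function $\ell(z)=\theta_0+\theta'z$, set $\|\ell\|^2=\theta_0^2+|\theta|^2$. The integer $r$ and the set $A\subset\mathbb R^r$ are fixed and known. We observe $N$ independent copies of $(Z,Y)\in\mathbb R^p\times\mathbb R$.

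**Assumption A:** *$Z\sim\mathcal N(0,I_p)$, and there is an unknown $p\times r$ matrix $W$ with orthonormal columns $w_1,\dots,w_r$ such that*

$$Y=\ell(Z)+\sigma\varepsilon\qquad\text{whenever }W'Z\in A.\tag{2.1}$$

*Here $\ell(z)=\theta_0+\theta'z$ and $\sigma\ge0$ are unknown, and $\varepsilon\sim\mathcal N(0,1)$ is independent of $Z$.*

**Assumption B:** *$\|\ell\|\le B$ and $\sigma\le B$ for a known constant $B\ge1$.*

**Assumption S:** *$A$ is closed and has nonempty interior. It is either bounded, or convex and contains no line.*

A convex set containing a line is handled by reducing $r$. The law of $Y$ given $Z$ is arbitrary when $W'Z\notin A$, so $A$ is only a lower bound on the linear region. A half-line describes a break on one side, and a bounded interval describes breaks on both sides.

Let $\mathcal P$ be the class of laws satisfying Assumptions A and B. The *error* of a list of affine functions is the least value of $\|\widehat\ell-\ell\|$ over its elements $\widehat\ell$.

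With $q$ ranging over polynomials on $\mathbb R^r$, define

$$\begin{aligned}k(A)&=\min\{\deg q:\ q\le0\text{ outside }A,\ \mathbb Eq(G)>0\},\\ k_-(A)&=\min\{\deg q:\ q\ne0,\ q\le0\text{ outside }A,\ \mathbb Eq(G)\ge0\}.\end{aligned}\tag{2.2}$$

We call $A$ *critical* if $k_-(A)<k(A)$. Among the dilates of a convex set, this happens only for a discrete set of ratios (Proposition 4.2).

A polynomial $q$ is *admissible* if $\mathbb Eq(G)>0$ and one of the following holds.

- **(P1)** The set $\{q\ge0\}$ is a compact subset of $\operatorname{int}A$.
- **(P2)** $A=[a,\infty)$ and $\{q>0\}=(a_1,\infty)$ for some $a_1>a$.

Half-lines are always oriented as in (P2). For an admissible $q$, put $\alpha(q)=(\mathbb Eq(G))^2/\mathbb Eq_+(G)^2$. By the Cauchy–Schwarz inequality, $\alpha(q)\le\gamma(q>0)$.

**Lemma 1.** *Under Assumption S, $k(A)$ is finite and there is an admissible polynomial of degree $k(A)$. There are also admissible polynomials with $\alpha(q)$ arbitrarily close to $\gamma(\operatorname{int}A)$.*

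## 3 Estimating the slope from the tails of the response

### 3.1 Definition of the estimator

Fix an admissible $q$, and set $\alpha=\alpha(q)$ and $K=\max(2,\deg q)$. Let $N=\lceil p^\kappa\rceil$ with $\kappa>K/2$, and define

$$\delta=\frac{\kappa-K/2}{10},\qquad T=\sqrt{\delta\log p},\qquad M=\lceil(\log\log p)^K\rceil .$$

The *levels* are the numbers $y=\pm2^{-i}T$, $i\ge0$, with $|y|\ge1$.

Let $\mathcal H_j(u)$ be the normalized Hermite tensor of order $j$. For a unit vector $e$, it satisfies $\mathcal H_j(u)[e,\dots,e]=h_j(e'u)$, where $h_j=He_j/\sqrt{j!}$. In matrix products, a tensor of order $j$ is viewed as a $p\times p^{j-1}$ matrix.

Given a subspace $V$ of dimension at most $M^{10}$, let $Q$ be the projection on $V^\perp$, and write $Z=Z_V+U$ with $U=QZ$. Cut $V$ into cubes of diameter $1/\log p$. The *cells* are the cubes that meet the centred ball of radius $M^6$. If $V=\{0\}$, there is a single cell. There are $p^{o(1)}$ cells, each has probability $p^{-o(1)}$, and together they have probability $1-o(1)$.

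For a cell $\mathcal C$, a level $y$ and a set $S\subset V^\perp$, put

$$\nu(S)=\mathbb E\big[e^{-(Y-y)^2/2}\,\mathbf 1_S(U)\mid Z_V\in\mathcal C\big],\qquad \mathcal T_j=\frac1{\nu(S)}\int_S\mathcal H_j\,d\nu,\tag{3.1}$$

where $\mathcal H_j$ is the Hermite tensor of $V^\perp$. Note that $\nu\le\gamma$. Every estimate below uses a fresh block of observations.

**Step 1 (filter).** For each cell and each level, start from $S=V^\perp$ and repeat the following.

- Compute the empirical estimate $\widehat\pi$ of $\nu(S)$. If $\widehat\pi\le p^{-\delta}$, set all $\widehat{\mathcal T}_j=0$ and stop.
- Compute the estimates $\widehat{\mathcal T}_1,\dots,\widehat{\mathcal T}_K$ described in the proof of Lemma 4. If they all have Frobenius norm at most $M$, stop.
- Otherwise, for one $j$ with $\|\widehat{\mathcal T}_j\|_F>M$, remove from $S$ the set where $\langle\widehat{\mathcal T}_j,\mathcal H_j(u)\rangle>\frac M2\|\widehat{\mathcal T}_j\|_F$.

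**Step 2 (enlargement).** With the final tensors of Step 1, form

$$\Gamma=\sum_{\mathcal C}\gamma(\mathcal C)\sum_y\sum_{j=1}^K\widehat{\mathcal T}_j\widehat{\mathcal T}_j'.$$

Add to $V$ the eigenvectors of $\Gamma$ whose eigenvalues are at least $1/M$.

Starting from $V=\{0\}$, run $M^6$ rounds of Steps 1 and 2. Then choose one round uniformly at random, and use its subspace and its cells in the last step.

**Step 3 (selection).** For each cell, let $\widehat\pi_\pm$ be the final masses at the levels $\pm T$, and set

$$\widehat\ell_{\mathcal C}=T\,\frac{d_--d_+}{d_-+d_+},\qquad d_\pm=\sqrt{-\log\widehat\pi_\pm},\tag{3.2}$$

with the value $0$ if this is undefined. Take a net of mesh $1/\log p$ among the affine functions of norm at most $B$ with slope in $V$. For $\ell_1$ in this net, let $R(\ell_1)$ be the union of the cells whose centre $x$ satisfies $|\widehat\ell_{\mathcal C}-\ell_1(x)|\le C_0/T$. The constant $C_0$ depends only on $A,q,B,\kappa$.

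Fix $\epsilon>0$ such that $\alpha-3\epsilon>1/(\lfloor1/\alpha\rfloor+1)$, and apply the following rule to the sets $R(\ell_1)$.

**Covering rule:** *as long as some set has Gaussian mass at least $\alpha-3\epsilon$ outside the union of those already selected, select one such set.*

The estimator is the list of the selected functions $\ell_1$.

### 3.2 Consistency of the estimators

We first give the benchmark without a constraint on computation.

**Theorem 3.1.** *Under Assumptions A, B and S, there is a constant $C=C(A,B)$ such that, for $N\ge p$, some estimator returns at most $\lfloor1/\gamma(\operatorname{int}A)\rfloor$ functions and has error at most $C\sqrt{p/N}$ with probability at least $1-e^{-p}$.*

The main result concerns the estimator of Section 3.1. Running time counts real arithmetic operations and eigendecompositions.

**Theorem 3.2.** *Let Assumptions A, B and S hold, let $q$ be admissible, and let $N=\lceil p^\kappa\rceil$ with $\kappa>\max(1,\deg q/2)$. The estimator runs in time polynomial in $p$ and returns at most $\lfloor1/\alpha(q)\rfloor$ functions. For a constant $C=C(A,q,B,\kappa)$,*

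$$\sup_{\mathcal P}\ \mathbb P\Big(\text{error}>\frac C{\sqrt{\log p}}\Big)\xrightarrow[p\to\infty]{}0.\tag{3.3}$$

Lemma 1 gives the following consequence.

**Corollary 1.** *Under Assumptions A, B and S, (3.3) is attained in polynomial time, with a list of bounded size, for every $\kappa>\max(1,k(A)/2)$. If $\gamma(\operatorname{int}A)>1/2$, it is attained with a single function for all sufficiently large $\kappa$.*

### 3.3 Optimality of the threshold and of the rate

A *statistical query algorithm* with sample size $N$ does not see the observations [14]. It successively chooses functions $f(Z,Y)$ with values in $[0,1]$. For each of them it receives an arbitrary number within $\max\{1/N,\sqrt{\mu(1-\mu)/N}\}$ of $\mu=\mathbb Ef$.

A statistic has *degree at most $D$* if it is a sum of square-integrable terms, each involving at most $D$ observations. This includes the polynomials of degree $D$.

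**Theorem 3.3.** *Let Assumption S hold, and let $N=\lceil p^\kappa\rceil$ with $\kappa>0$ fixed. Put*

$$\rho_p=1\quad\text{if }\kappa<k_-(A)/2,\qquad \rho_p=1/\sqrt{\log p}\quad\text{otherwise}.$$

*There are constants $a,c>0$, a prior on $\mathcal P$, and a law $P_0$ under which $Y$ and $Z$ are independent, with the following properties as $p\to\infty$.*

1. *For every statistical query algorithm making at most $\exp(p^a)$ queries and returning at most $\exp(p^a)$ functions, there are valid answers for which its error exceeds $c\rho_p$ with prior probability tending to one.*
2. *Let $\mathbb E_1$ denote expectation under the prior mixture of $N$-samples, and $\mathbb E_0$ expectation under $P_0^{\otimes N}$. Uniformly over statistics $f$ of degree at most $p^a$,*
$$|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}.$$
3. *A list of bounded size whose error is at most $c\rho_p$ with probability tending to one yields, in polynomial time and with $N$ further observations, a consistent test between the prior mixture and $P_0$.*

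Even without any departure, consistency is impossible when $\kappa<1$. For a noncritical shape, the threshold for consistency in the sense of Theorems 3.2 and 3.3 is therefore

$$\kappa^*(A)=\max\{1,\ k(A)/2\}.$$

**Remark 1.** Theorem 3.3 is unconditional for the two classes of procedures that it names. It is evidence, and not a proof, of hardness for all polynomial-time algorithms. Our estimator is spectral, and we do not claim that it is a statistical query algorithm. For critical shapes, the threshold is only located between $\max(1,k_-/2)$ and $\max(1,k/2)$. The results are asymptotic, and the tuning in Section 3.1 is not intended for moderate $p$.

## 4 Numerical values of the threshold

Let $x_m$ be the largest zero of $He_m$, with $x_0=-\infty$. Let $y_m$ be the smallest zero of the orthogonal polynomial of degree $m$ for the $\chi^2_r$ law, with $y_0=\infty$.

**Proposition 4.1.** *(i) If $A=[a,\infty)$ and $x_{m-1}\le a<x_m$, then $k(A)=2m-1$. The set $A$ is noncritical when $x_{m-1}<a$.*

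*(ii) If $A$ is the centred ball of radius $b$ in $\mathbb R^r$ and $y_m<b^2<y_{m-1}$, then $k(A)=k_-(A)=4m-2$.*

### 4.1 A break on one side

Part (i) gives Table 1. Since $x_m\sim2\sqrt m$, we have $\kappa^*\sim\frac12\log(1/\gamma(A))$ as $\gamma(A)\to0$.

| $\gamma(A)$ | $(0.5,\,1)$ | $(0.159,\,0.5)$ | $(0.0416,\,0.159)$ | $(0.0098,\,0.0416)$ |
|---|---|---|---|---|
| $\kappa^*$ | $1$ | $3/2$ | $5/2$ | $7/2$ |

Table 1: Threshold for a half-space (endpoints rounded).

### 4.2 Breaks on both sides

For $A=[-b,b]$, apply part (ii) with $r=1$. Then $\sqrt{y_m}$ is the smallest positive zero of $He_{2m}$, which is equivalent to $\pi/(2\sqrt{2m})$. Hence $\kappa^*\sim\pi/(2\gamma(A)^2)$ as $\gamma(A)\to0$.

| $\gamma(A)$ | $(0.683,\,1)$ | $(0.542,\,0.683)$ | $(0.463,\,0.542)$ | $(0.410,\,0.463)$ |
|---|---|---|---|---|
| $\kappa^*$ | $1$ | $3$ | $5$ | $7$ |

Table 2: Threshold for a centred slab (endpoints rounded).

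A second break is expensive. For a region containing 40% of the data, the exponent is $3/2$ with one break and larger than $7$ with two symmetric breaks.

### 4.3 Other convex regions

**Proposition 4.2.** *Let $A$ be convex and satisfy Assumption S. Take $t_0\in\operatorname{int}A$ and put $A_\lambda=t_0+\lambda(A-t_0)$. The set of $\lambda$ for which $A_\lambda$ is critical has no accumulation point in $(0,\infty)$.*

## 5 Proofs

The constants $c,C>0$ do not depend on $p$ or on the law in $\mathcal P$. Except in the proof of Theorem 3.1, $p$ is taken sufficiently large. We use two standard Gaussian inequalities. For a nonzero affine function $f$ and a polynomial $P$ of degree at most $K$,

$$\gamma(|f|\le t\|f\|)\le Ct\quad(t>0),\qquad \|P\|_{L^t(\gamma)}\le t^{K/2}\|P\|_{L^2(\gamma)}\quad(t\ge2).\tag{5.1}$$

*Proof of Proposition 4.1.* Let $X$ be standard normal, and let $\pi_m$ be its monic orthogonal polynomials. For $a\le a_1<x_m$, put

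$$q(t)=(t-a_1)\big(\pi_m(t)/(t-x_m)\big)^2.\tag{5.2}$$

The Gauss quadrature with $m$ nodes is exact for $q$, and only the node $x_m$ contributes. Thus $\mathbb Eq(X)>0$.

Conversely, let $q\le0$ on $(-\infty,a)$ have degree at most $2m-2$. Its coefficient $q_{2m-2}$ of that degree is nonpositive. The quadrature with $m-1$ nodes $t_i\le a$ and weights $\omega_i>0$ gives

$$\mathbb Eq(X)=\sum_i\omega_iq(t_i)+q_{2m-2}\,\mathbb E\pi_{m-1}(X)^2\le0.$$

If $x_{m-1}<a$, equality forces $q_{2m-2}=0$ and $m-1$ double zeros, so $q=0$. This proves (i).

For (ii), average $q$ over rotations. The average has the same mean and is nonpositive outside $A$. It is zero only if $q$ vanishes outside $A$, that is, if $q=0$. It is a polynomial in $|t|^2$, so the argument for (i) applies with $X=-|G|^2$ and $a=-b^2$. □

*Proof of Lemma 1.* Take a continuous $g$ with $0\le g\le1$ and compact support in $\operatorname{int}A$. By the Hahn–Banach theorem, $\sup\{\mathbb Eq(G):q\le g\}$ is the value at $g$ of a positive linear functional on the sum of the polynomials and $C_c(\mathbb R^r)$, which agrees with $\mathbb E$ on polynomials. Such a functional is integration against a positive measure (Choquet's theorem on adapted spaces [2]). This measure has the Gaussian moments, so it is $\gamma$, and the supremum equals $\mathbb Eg(G)$.

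Subtracting a small constant from a nearly optimal $q$ gives (P1), and $\mathbb Eq_+^2\le\gamma(\operatorname{int}A)$. Letting $g$ increase to $\mathbf 1_{\operatorname{int}A}$ proves the last assertion and the finiteness of $k=k(A)$.

For a half-line, (5.2) with $a_1>a$ satisfies (P2) and has degree $k$. For any other $A$, let $q_0$ attain $k$ in (2.2), and let $q_k$ be its leading form. Let $\mathcal K$ be the recession cone of $A$, or $\{0\}$ if $A$ is bounded. Then $q_k\le0$ outside $\mathcal K$, and $\mathcal K\cap-\mathcal K=\{0\}$.

The complement of $\mathcal K\cup-\mathcal K$ is open and nonempty. For $r\ge2$ this follows from the connectedness of the sphere. If $k$ were odd, $q_k$ would vanish on this open set, which is impossible. So $k$ is even and $q_k\le0$ everywhere. For small $\eta>0$, the polynomial $q_0-\eta(1+|t|^k)$ then satisfies (P1) and has a positive mean. □

*Proof of Proposition 4.2.* Let $q$ attain $k_-(A)$. Fix a finite quadrature for $\gamma$ with positive weights, exact up to degree $2\deg q$. For $0<\eta<1$, the polynomial

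$$x\mapsto\mathbb Eq\big(\eta x+\sqrt{1-\eta^2}\,G\big)$$

is nonzero and has a nonnegative Gaussian mean. It cannot vanish at all the nodes, so it is positive at some node $x$.

Therefore $q(\eta x+\sqrt{1-\eta^2}\,\cdot)$ has a positive mean and is nonpositive outside $(A-\eta x)/\sqrt{1-\eta^2}$. Given $\lambda>1$, this set lies in $A_\lambda$ for small $\eta$, by convexity. Applying this to each dilate gives $k_-(A_\lambda)\le k(A_\lambda)\le k_-(A_\mu)$ for $\mu<\lambda$. Critical ratios are thus jumps of a monotone integer-valued function. □

**Lemma 2.** *The covering rule selects at most $\lfloor1/\alpha\rfloor$ sets. If some candidate contains a set $R^*$ of mass at least $\alpha-2\epsilon$, then a selected set meets $R^*$ in mass at least $\epsilon\alpha$.*

*Proof.* Each selection adds mass at least $\alpha-3\epsilon$, which gives the first claim. When the rule stops, less than $\alpha-3\epsilon$ of $R^*$ is uncovered. So more than $\epsilon$ of it is covered, by at most $1/\alpha$ sets. □

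*Proof of Theorem 3.1.* Choose an admissible $q$ with $\lfloor1/\alpha(q)\rfloor=\lfloor1/\gamma(\operatorname{int}A)\rfloor$. For a candidate $b=(W_b,\ell_b)$ with $\|\ell_b\|\le B$, let $R_b=\{z:q(W_b'z)>0\}$. For two candidates, put

$$F_{b,d}(z,y)=\mathbf 1_{R_b\cap R_d}(z)\ \operatorname{sign}(\ell_d(z)-\ell_b(z))\ \operatorname{sign}(y-\ell_b(z)).$$

These functions are determined by the signs of four polynomials of bounded degree in $O(p)$ parameters. Their level sets therefore have VC dimension $O(p)$ [15]. By the VC and bounded-differences inequalities, with probability at least $1-e^{-p}$ all their empirical means are within $\zeta=C\sqrt{p/N}$ of their expectations.

Accept $b$ if the empirical mean of $F_{b,d}$ is at most $\zeta$ in absolute value for every $d$. The true pair $*$ is accepted, since $\mathbb EF_{*,d}=0$. Apply the covering rule to the accepted sets $R_b$. By Lemma 2, some selected $b$ has $\gamma(R_b\cap R_*)\ge\epsilon\alpha$. Using $\sigma\le B$ and (5.1),

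$$2\zeta\ge\mathbb EF_{b,*}\ge\mathbb E\Big[\mathbf 1_{R_b\cap R_*}\big(2\Phi(|\ell-\ell_b|(Z)/B)-1\big)\Big]\ge c\|\ell-\ell_b\|,$$

where $\Phi$ is the standard normal distribution function. □

The next four lemmas prepare the proof of Theorem 3.2.

**Lemma 3.** *Let $\phi(Z,Y)\in[0,1]$ and $1\le j\le K$. Put $X=\phi\,\mathcal H_j(U)$ and $D=\mathbb EX$. Let $\bar X_1,\bar X_2$ be averages over two independent blocks of size $n$, where $p\le n\le p^C$. Then, in operator norm,*

$$\mathbb E\|\bar X_1\bar X_2'-DD'\|^2\le p^{o(1)}\big(p/n+p^K/n^2\big).$$

*Proof.* For every tensor $J$ we have $\mathbb E\langle X,J\rangle^2\le\|J\|_F^2$. In particular $\|D\|_F\le1$. For a fixed matrix $J$ with $p^{j-1}$ columns, the same inequality gives

$$\|\mathbb E\,XJ'JX'\|\le\|J\|_F^2,\qquad \|\mathbb E\,JX'XJ'\|\le p\|J\|^2.$$

By (5.1) with $t=\log n$, we also have $\mathbb E\max_{i\le n}\|X_iJ'\|_F^2\le p^{1+o(1)}\|J\|_F^2$.

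We use Theorem I of [19]. For a sum $\Sigma=\sum\Sigma_i$ of independent centred $d_1\times d_2$ matrices and $L=4(1+2\lceil\log(d_1+d_2)\rceil)$, it states that

$$(\mathbb E\|\Sigma\|^2)^{1/2}\le\big(L\max\{\|\mathbb E\Sigma\Sigma'\|,\|\mathbb E\Sigma'\Sigma\|\}\big)^{1/2}+L\big(\mathbb E\max_i\|\Sigma_i\|^2\big)^{1/2}.$$

Since $n\ge p$, this yields

$$\mathbb E\|(\bar X_1-D)J'\|^2\le p^{o(1)}\big(\|J\|_F^2+p\|J\|^2\big)/n.\tag{5.3}$$

Taking the identity for $J$ gives $\mathbb E\|\bar X_2\|^2\le2+p^{o(1)}(p^{j-1}+p)/n$. Also $\mathbb E\|\bar X_2\|_F^2\le1+p^j/n$. Now write

$$\bar X_1\bar X_2'-DD'=(\bar X_1-D)\bar X_2'+D(\bar X_2-D)'.$$

Apply (5.3) to the first term conditionally, with $J=\bar X_2$, and to the second with $J=D$. □

**Lemma 4.** *With probability $1-o(1)$, uniformly over $\mathcal P$, every run of Step 1 stops after at most $C(\log p)^{K+1}$ iterations, and $\gamma(S^c)\le1/\log p$ throughout. If it stops with $\widehat\pi\le p^{-\delta}$, then $\nu(S)\le2p^{-\delta}$. Otherwise $\widehat\pi/\nu(S)=1+o(1)$ and*

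$$\sup_{|e_1|,\dots,|e_j|\le1}\big|(\widehat{\mathcal T}_j-\mathcal T_j)[e_1,\dots,e_j]\big|=o(1),\qquad j\le K.\tag{5.4}$$

*Proof.* We abort the procedure if the number of iterations, or the dimension of the space $E$ below, exceeds its stated bound. It then needs $p^{o(1)}$ estimates, so the blocks can have size $n=p^{\kappa-o(1)}$. Each estimate is analysed conditionally on the previous blocks.

Let $\phi=e^{-(Y-y)^2/2}\mathbf 1_{\mathcal C}(Z_V)\mathbf 1_S(U)$, so that $\mathbb E\phi=\gamma(\mathcal C)\nu(S)$. The empirical mean of $\phi$ and the matrices of Lemma 3 have $L^2$ errors at most $p^{-5\delta+o(1)}$. By Chebyshev's inequality and a union bound, we may assume that all these errors are at most $p^{-4\delta}$. This proves the assertions about $\widehat\pi$.

Suppose that $\widehat\pi>p^{-\delta}$. The probability measure $\bar\nu=\nu(\cdot\cap S)/\nu(S)$ has density at most $2p^\delta$ with respect to $\gamma$. Hölder's inequality and (5.1), with an exponent of order $\log p$, give

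$$\int P^2d\bar\nu\le C(\log p)^K\qquad\text{if }\deg P\le K,\ \|P\|_{L^2(\gamma)}=1.\tag{5.5}$$

Hence $\Xi=\sum_{j\le K}\mathcal T_j\mathcal T_j'$ has trace at most $C(\log p)^K$. Sum the estimates of Lemma 3, symmetrize, and divide by the squared empirical mean of $\phi$. This gives a matrix $\widehat\Xi$ with $\|\widehat\Xi-\Xi\|\le p^{-\delta}$.

Let $E\subset V^\perp$ be spanned by the eigenvectors of $\widehat\Xi$ with eigenvalues above $1/\log p$. Its dimension is at most $C(\log p)^{K+1}$. For a unit vector $e\perp E$, we have $\|\mathcal T_j[e,\cdot]\|_F^2\le e'\Xi e\le2/\log p$.

Define $\widehat{\mathcal T}_j$ as the empirical estimate, on a new block, of $\mathcal T_j$ with all its indices projected on $E$. This projected tensor has $p^{o(1)}$ coordinates. By the same use of Chebyshev's inequality, its Frobenius error may be assumed to be at most $p^{-\delta}$. Projecting the indices one at a time proves (5.4).

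If $\|\widehat{\mathcal T}_j\|_F>M$, the polynomial $P=\langle\widehat{\mathcal T}_j,\mathcal H_j\rangle/\|\widehat{\mathcal T}_j\|_F$ has unit norm and $\int P\,d\bar\nu\ge M-1$. By (5.5) and the Cauchy–Schwarz inequality,

$$\bar\nu(P>M/2)\ge c(\log p)^{-K}.$$

Each removal reduces $\nu(S)$ by at least this proportion, which bounds the number of iterations. Finally, (5.1) gives $\gamma(P>M/2)\le\exp(-c(\log\log p)^2)$. The total Gaussian mass removed is therefore at most $1/\log p$. □

We now fix a subspace $V$. For $x\in V$, define on $V^\perp$

$$f(u)=q(W'x+W'u),\qquad \Omega=\{u:f(u)>0\},\qquad \bar q(x)=\mathbb Ef(U).$$

For a constant $\eta\in(0,1)$, call a cell *useful* if its centre $x$ satisfies

$$\bar q(x)\ge\eta,\qquad |W'x|\le1/\eta,\qquad |\ell(x)|\le1/\eta.$$

Since $\bar q(Z_V)=\mathbb E[q(W'Z)\mid Z_V]$, the Cauchy–Schwarz inequality gives, for small $\eta$,

$$\mathbb Eq(G)-2\eta\le\mathbb E\big[q_+(W'Z)\mathbf 1_{\bar q(Z_V)\ge2\eta}\big]\le\big(\mathbb Eq_+(G)^2\ \mathbb P(\bar q(Z_V)\ge2\eta)\big)^{1/2}.$$

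By Chebyshev's inequality, $|W'Z_V|$ and $|\ell(Z_V)|$ are at most $1/(2\eta)$ except with probability $C\eta^2$. On that event $\bar q$ varies by $o(1)$ within a cell. We can therefore fix $\eta$, independently of $V$ and of the law, so that the useful cells have total mass at least $\alpha-\epsilon$.

In a useful cell, $\eta\le(\mathbb Ef^2)^{1/2}\gamma(\Omega)^{1/2}$. Hence $\gamma(\Omega)\ge c$.

**Lemma 5.** *Consider a useful cell, a unit vector $v\in V^\perp$ and $\beta\in[0,B^2]$. With $s=v'u$, put*

$$\widetilde f(u)=f(u)-\tfrac\eta4(1+s^2),\qquad g_\lambda(u)=e^{\lambda s-\beta s^2/2}.$$

*There is a constant $\lambda_0$ with the following property. For every $\lambda_1\ge\lambda_0$ there is $c(\lambda_1)>0$ such that*

$$\mathbb E\big[\widetilde f\,g_\lambda\,\mathbf 1_\Omega(U)\big]\le-c(\lambda_1)\tag{5.6}$$

*whenever $\lambda_0\le|\lambda|\le\lambda_1$ and, in case (P2), $\lambda\,w_1'v\le0$.*

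*Proof.* Changing the sign of $v$, we may assume $\lambda>0$. Put $\eta_1=\eta/4$.

**1. Case (P1).** Let $C_q$ bound $q$ and $|\nabla q|$ on the compact set $\{q\ge0\}$, and put $s_1=(C_q/\eta_1)^{1/2}$. We integrate along each line $u_0+sv$ with $u_0\perp v$, against the weight $\omega(s)=e^{\lambda s-(1+\beta)s^2/2}$. On such a line, let

$$I=\{s:\ |s|\le s_1,\ f(u_0+sv)\ge\eta_1/2\}.$$

Outside $I$ we have $\widetilde f\le-\eta_1/2$. A line with $I$ empty thus contributes a nonpositive amount.

Otherwise, let $s^*=\max I$ and $b=\min(1,\eta_1/(4C_q))$. The gradient bound shows that $f\ge\eta_1/4$ on $(s^*,s^*+b]$. This interval therefore lies in $\Omega$ and outside $I$. The contribution of the line is at most

$$C_q\int_{-s_1}^{s^*}\omega-\frac{\eta_1}2\int_{s^*}^{s^*+b}\omega\ \le\ e^{\lambda s^*}\Big(\frac C\lambda-c\Big),$$

with $c,C$ independent of $\lambda$. For large $\lambda_0$, this is at most $-\frac c2e^{-\lambda_1s_1}$.

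Finally, $\mathbb E\widetilde f\ge\eta/2$ and $\widetilde f\le C_q$. The lines with $I$ nonempty therefore have probability at least $\eta/(2C_q)$, and (5.6) follows.

**2. Case (P2).** Let $\mathbb P_\lambda$ be the probability proportional to $g_\lambda\gamma$. Under this law, $s$ is normal with mean $\lambda/(1+\beta)$ and variance at most one. The variable $t=w_1'x+w_1'u$ is normal with standard deviation $d\le1$. Its mean $\mu$ is at most $1/\eta$, because $w_1'v\le0$. We have $\Omega=\{t>a_1\}$. Let $L\ge1$ be a large constant.

Suppose first that $d>0$ and $a_1-\mu\ge Ld$. Given $\Omega$, the overshoot $t-a_1$ is stochastically smaller than an exponential variable of mean $1/L$. Since $q(a_1)=0$, we get $\mathbb E_\lambda[f\mid\Omega]\le C/L$. Fix $L$ so that this is at most $\eta_1/2$.

In the remaining case, $\mathbb P_\lambda(\Omega)\ge1-\Phi(L)$. This includes $d=0$, since $\gamma(\Omega)>0$. Then $\mathbb E_\lambda[f\mid\Omega]\le C$ and $\mathbb E_\lambda[s^2\mid\Omega]\ge c\lambda^2-C$.

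For large $\lambda_0$, both cases give $\mathbb E_\lambda[\widetilde f\mid\Omega]\le-\eta_1/2$. Since $\gamma(\Omega)\ge c$, the quantity $\mathbb E[g_\lambda\mathbf 1_\Omega]$ is bounded below for $\lambda\le\lambda_1$. This proves (5.6). □

Fix $\Lambda=\max\{4(1+B^2)\lambda_0,\ 4B/\eta\}$. Put $\tau^2=1+\sigma^2$ and $v=Q\theta/|Q\theta|$, with $v=0$ if $Q\theta=0$. Say that a cell *reveals* a vector $e$ if

$$\sum_y\sum_je'\widehat{\mathcal T}_j\widehat{\mathcal T}_j'e\ge c_0,$$

where $c_0>0$ is a sufficiently small constant.

**Lemma 6.** *On the event of Lemma 4, every useful cell has the following properties.*

1. *If $|Q\theta|>\Lambda/T$, it reveals one of $Qw_1,\dots,Qw_r,v$.*
2. *If $|Q\theta|\le\Lambda/T$, either it reveals one of $Qw_1,\dots,Qw_r$, or $|\widehat\ell_{\mathcal C}-\ell(x)|\le C/T$.*

*Proof.* The set $\{q>0\}$ is at a positive distance from $A^c$. Thus $Z_V\in\mathcal C$ and $U\in\Omega$ imply $W'Z\in A$. On this event, (2.1) gives

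$$\mathbb E[e^{-(Y-y)^2/2}\mid Z]=\tau^{-1}e^{-(y-\ell(Z))^2/(2\tau^2)}.$$

Consequently, for $u\in\Omega$,

$$\frac{d\nu}{d\gamma}(u)=\pi_y\,g_\lambda(u)\,\exp\Big(O\Big(\frac{T+|s|}{\log p}\Big)\Big),\tag{5.7}$$

where

$$\pi_y=\tau^{-1}e^{-(y-\ell(x))^2/(2\tau^2)},\qquad \lambda=\frac{(y-\ell(x))|Q\theta|}{\tau^2},\qquad \beta=\frac{|Q\theta|^2}{\tau^2}.$$

We only use levels with $|\lambda|\le2\Lambda$. For these, $\gamma(\Omega)\ge c$ and $\gamma(S^c)=o(1)$ imply

$$\nu(S)\ge c\,\pi_y\ge p^{-\delta/2-o(1)}.\tag{5.8}$$

So the filter does not stop because of a small mass, and (5.4) applies.

We also need the following observation. The function $f-\mathbb Ef$ is a linear combination, with bounded coefficients, of the functions $\mathcal H_j(u)[e_1,\dots,e_j]$ with $1\le j\le K$ and $e_i\in\{Qw_1,\dots,Qw_r\}$. This is its Hermite expansion, and the coefficients are bounded because $|W'x|\le1/\eta$. The same holds for $\widetilde f$ if we also allow $e_i=v$.

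Suppose that the mean of $f$ or of $\widetilde f$ under $\bar\nu$ differs by at least $\eta/2$ from its Gaussian mean. Then some $|\mathcal T_j[e_1,\dots,e_j]|$ is at least $c$. By (5.4), the cell reveals $e_1$.

**1.** Choose a level with $\Lambda/2\le|y|\,|Q\theta|\le\Lambda$, and with the sign required by Lemma 5. Such a level exists, and $|y|\ge\Lambda/(2B)\ge2/\eta$. It follows that $\lambda$ has the sign of $y$ and that $\lambda_0\le|\lambda|\le2\Lambda$. Since $\widetilde f\le0$ outside $\Omega$, (5.7) and (5.6) give

$$\int_S\widetilde f\,d\nu\le\int_{S\cap\Omega}\widetilde f\,d\nu=\pi_y\Big(\mathbb E[\widetilde fg_\lambda\mathbf 1_\Omega]+o(1)\Big)<0.$$

The $o(1)$ accounts for $S^c$ and for the last factor in (5.7). It is uniform because $\widetilde fg_\lambda$ is bounded in $L^2(\gamma)$. As $\mathbb E\widetilde f\ge\eta/2$, the observation applies.

**2.** Take $y=\pm T$. If $\int f\,d\bar\nu\le\eta/2$ for one of these levels, the observation applies to $f$. Otherwise, for both levels,

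$$\frac\eta2\,\nu(S)\le\int_\Omega f\,d\nu\le C\pi_y.$$

Together with (5.8), this gives $-\log\widehat\pi_\pm=(T\mp\ell(x))^2/(2\tau^2)+O(1)$. Hence

$$d_\pm=\frac{T\mp\ell(x)}{\sqrt2\,\tau}+O(1/T).$$

The unknown $\tau$ cancels in (3.2), which leaves $\widehat\ell_{\mathcal C}=\ell(x)+O(1/T)$. □

*Proof of Theorem 3.2.* There are $O(\log\log p)$ levels, so $\operatorname{tr}\Gamma\le M^3$. Each round therefore adds at most $M^4$ dimensions, and $\dim V\le M^{10}$ throughout. The cells, the iterations and the net of Step 3 all number $p^{o(1)}$. The tensors have at most $p^K$ entries. The running time is thus polynomial, and Lemma 2 bounds the size of the list.

We work on the event of Lemma 4. Call a round *bad* if $|Q\theta|>\Lambda/T$, or if the useful cells that reveal some $Qw_i$ have total mass at least $\epsilon$. By Lemma 6, a bad round has $e'\Gamma e\ge c$ for a vector $e$ of one of two kinds:

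- $e=Qw_i$ for some $i$;
- $e=v$, in a round where $|Q\theta|>\Lambda/T$.

Let $\Pi$ be the projection on the directions added in that round. Since $|e|\le1$,

$$c\le e'\Gamma e\le M^3|\Pi e|^2+1/M,$$

so that $|\Pi e|^2\ge M^{-4}$. For the first kind, $\|QW\|_F^2$ decreases by at least $M^{-4}$. For the second, $|Q\theta|^2$ is multiplied by at most $1-M^{-4}$.

These two quantities never increase, and they start below $r$ and $B^2$. The number of bad rounds is therefore $O(M^4\log T)$, which is at most $M^5$. The round chosen at random is not bad, except with probability $1/M$.

In a round that is not bad, $|Q\theta|\le\Lambda/T$. Moreover, by Lemma 6, $|\widehat\ell_{\mathcal C}-\ell(x)|\le C/T$ on a union $R^*$ of cells of mass at least $\alpha-2\epsilon$. Write $\ell_V(z)=\ell(z_V)$. The point $\ell_1$ of the net nearest to $\ell_V$ differs from it by $O(M^6/\log p)=o(1/T)$ on all cells. Hence $R^*\subset R(\ell_1)$ if $C_0$ is large enough.

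By Lemma 2, some selected function $\ell_2$ satisfies $\gamma(R(\ell_2)\cap R^*)\ge\epsilon\alpha$. On this intersection $|\ell_2-\ell_V|\le C/T$, so (5.1) gives $\|\ell_2-\ell_V\|\le C/T$. Since $\|\ell_V-\ell\|=|Q\theta|\le\Lambda/T$, (3.3) follows. □

*Proof of Theorem 3.3.* We distinguish two cases. In case I, $\kappa<k_-/2$ and we take $j=k_--1$. In case II, $\kappa\ge k_-/2$ and we take any integer $j>2\kappa$. In both cases $j+1>2\kappa$.

**1. Auxiliary functions.** There is a bounded function $\chi$ on $\mathbb R^r$, equal to one on $A$ and orthogonal in $L^2(\gamma)$ to all polynomials of degree at most $j$. To obtain it, add to $\mathbf 1_A$ a polynomial restricted to a ball in $A^c$. The linear system to be solved has an invertible Gram matrix. In the same way, there are bounded functions $b_0,\dots,b_{j+1}$ on $\mathbb R$ such that $\int b_ih_l\,d\gamma=\mathbf 1_{i=l}$ for $i,l\le j+1$.

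In case I there is also a bounded function $d$ such that

$$d=0\text{ on }A,\qquad \inf_{A^c}d>0,\qquad \mathbb E[d(G)P(G)]=\mathbb EP(G)\quad\text{if }\deg P\le j.$$

Indeed, the functionals $P\mapsto\mathbb E[dP]$, over bounded $d$ with the first two properties, form a convex cone in a finite-dimensional space. If this cone missed $P\mapsto\mathbb EP$, separation would give $q\ne0$ of degree at most $j$ with $\mathbb E[dq]\le0\le\mathbb Eq$ for all such $d$. Then $q\le0$ on the open set $A^c$, which contradicts $j<k_-$.

**2. The prior.** Let $F=(W,v)$ be a uniformly distributed orthonormal frame of $r+1$ vectors. Write $t=W'z$ and $s=v'z$. We take $\sigma=1$ and $\ell(z)=\xi s$, with $0<\xi\le1/4$. Let $\varphi$ be the standard normal density, and set

$$U_i(y)=\int\big(\varphi(y-\xi s)-\varphi(y)\big)h_i(s)\,d\gamma(s).$$

Then $\int U_i(y)\,dy=0$. Using $|e^x-1|\le|x|e^{x_+}$ and the Cauchy–Schwarz inequality, we also obtain

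$$|U_i(y)|\le C\xi(1+|y|)\,e^{\xi^2y^2}\varphi(y).\tag{5.9}$$

Define the conditional density of $Y$ given $Z=z$ by

$$p_F(y\mid z)=\begin{cases}\varphi(y-\xi s),&t\in A,\\ \varphi(y)+\omega\,d(t)\big(\varphi_2(y)-\varphi(y)\big)+\chi(t)\sum_{i\le j+1}\widetilde U_i(y)\,b_i(s),&t\notin A,\end{cases}$$

where $\varphi_2$ is the $\mathcal N(0,4)$ density. The remaining quantities depend on the case.

In case I, take $\omega=1/(2\sup d)$, $\widetilde U_i=U_i$, and a small constant $\xi$. By (5.9), $|U_i|\le C\xi\varphi_2$. The density is therefore nonnegative.

In case II, omit the term containing $d$ and set $\omega=0$. Put $L^2=4(\kappa+1)\log p$ and $\xi=c_1/L$, and define

$$\widetilde U_i=U_i\mathbf 1_{[-L,L]}-\varphi\int_{-L}^LU_i .$$

By (5.9), $|\widetilde U_i|\le Cc_1\varphi$, so the density is nonnegative for small $c_1$. Furthermore,

$$\int(U_i-\widetilde U_i)^2/\varphi\le Ce^{-L^2/4}=Cp^{-\kappa-1}.\tag{5.10}$$

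In both cases $p_F(\cdot\mid z)$ integrates to one, the law belongs to $\mathcal P$, and $\xi$ is a constant multiple of $\rho_p$. Under $P_0$, let $Y$ be independent of $Z$ with density $p_0=(1-\omega)\varphi+\omega\varphi_2$.

**3. Correlations.** The function $\Delta_F=p_F/p_0-1$ is centred and bounded in $L^2(P_0)$. For $\deg P+i\le j$, the definitions of $d$, $\chi$ and $b_i$ give

$$\int\big(p_F(y\mid z)-p_0(y)\big)P(t)h_i(s)\,d\gamma(z)=\big(U_i(y)-\widetilde U_i(y)\big)\,\mathbb E[\mathbf 1_A(G)P(G)].$$

Hence the Hermite components of $\Delta_F$ in $z$ of degree at most $j$ have total squared norm $O(p^{-\kappa-1})$. They vanish in case I, and (5.10) applies in case II.

For two frames $F$ and $F_1$, the components of degree $l$ have inner product at most $\|F'F_1\|^l$ times their squared norm, in absolute value. Therefore

$$|\langle\Delta_F,\Delta_{F_1}\rangle|\le Cp^{-\kappa-1}+C\|F'F_1\|^{j+1}.$$

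Independent uniform unit vectors satisfy $\mathbb E|u'u_1|^n\le(n/p)^{n/2}$ for every integer $n\ge1$. Since $j+1>2\kappa$, there is a small $a\in(0,1)$ such that, for independent frames,

$$N\big(\mathbb E|\langle\Delta_F,\Delta_{F_1}\rangle|^n\big)^{1/n}\le p^{-a},\qquad 1\le n\le2p^a.\tag{5.11}$$

**4. Proof of assertion 1.** For a query $f$, let $\mu_F$ and $\mu_0$ be its means under the law indexed by $F$ and under $P_0$. Then $\mu_F-\mu_0=\langle\Delta_F,f-\mu_0\rangle$. Take an even integer $n\in[p^a,2p^a]$. The Cauchy–Schwarz inequality in $L^2(P_0^{\otimes n})$ and (5.11) give

$$\mathbb E(\mu_F-\mu_0)^n\le\big(p^{-a}\operatorname{Var}_0f/N\big)^{n/2}.$$

So, except with prior probability $(4p^{-a})^{n/2}$,

$$4N(\mu_F-\mu_0)^2\le\operatorname{Var}_0f\le\mu_F(1-\mu_F)+|\mu_F-\mu_0|.$$

This implies that $\mu_0$ is a valid answer.

Fix the random choices of the algorithm, and consider the queries that it makes when it always receives $\mu_0$. By a union bound, all these answers are valid with prior probability $1-o(1)$. The resulting list does not depend on $F$. Any fixed slope lies within $\xi/2$ of $\xi v$ with probability at most $e^{-cp}$. A second union bound proves assertion 1.

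**5. Proof of assertion 2.** The likelihood ratio of the mixture is $\mathbb E_F\prod_{i\le N}(1+\Delta_F(Z_i,Y_i))$. Its projection on the centred statistics of degree at most $p^a$ has squared norm

$$\sum_{1\le n\le p^a}\binom Nn\,\mathbb E\langle\Delta_F,\Delta_{F_1}\rangle^n\le\sum_{n\ge1}p^{-an}=o(1),$$

by (5.11). The Cauchy–Schwarz inequality gives assertion 2.

**6. Proof of assertion 3.** We have $\int y\,\widetilde U_i(y)\,dy=\xi(\mathbf 1_{i=1}+o(1))$ and $\mathbb E[\chi\mathbf 1_{A^c}]=-\gamma(A)$. It follows that $\|\mathbb E[Y\mid Z]\|_{L^2}\le C\xi$ and

$$\mathbb E[Y\mid v'Z=s]=\xi\,\gamma(A)\big(s-b_1(s)+o(1)\big).$$

The function $s-b_1(s)$ is centred and nonzero, so it has a nonzero Hermite coefficient of some order $l\ge1$. Hence $|\mathbb E[Yh_l(u'Z)]|\ge c\xi$ for every unit vector $u$ within a fixed small distance of $v$. Under $P_0$ this expectation is zero for every $u$.

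If the constant in the theorem is small enough, a list with error at most $c\rho_p$ contains a slope whose direction is such a $u$. Estimate the expectation for each direction in the list from $N$ new observations. The errors are $O_P(N^{-1/2})$, which is negligible compared with $\xi$. Thresholding the largest absolute value gives a consistent test. □

## References

[1] Bardet, J.-M. (2023). A criterion for estimating the largest linear homoscedastic region in Gaussian data. Preprint hal-04062059.

[2] Berg, C., Christensen, J.P.R. and Ressel, P. (1984). *Harmonic Analysis on Semigroups*. Springer.

[3] Brennan, M., Bresler, G., Hopkins, S., Li, J. and Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. *Proc. COLT*.

[4] Calderon, D., Juba, B., Li, S., Li, Z. and Ruan, L. (2018). Conditional linear regression. arXiv:1806.02326.

[5] Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *The Annals of Statistics* 49, 272–294.

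[6] Damian, A., Lee, J.D. and Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

[7] Diakonikolas, I., Gao, C., Kane, D.M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

[8] Diakonikolas, I., Iakovidis, G., Kane, D.M. and Ma, M. (2026). Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264.

[9] Diakonikolas, I., Iakovidis, G., Kane, D.M. and Ren, L. (2025). Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.

[10] Diakonikolas, I., Kane, D.M., Kontonis, V., Tzamos, C. and Zarifis, N. (2021). Learning general halfspaces with general Massart noise under the Gaussian distribution. arXiv:2108.08767.

[11] Diakonikolas, I., Kane, D.M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proc. FOCS*.

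[12] Diakonikolas, I., Kane, D.M. and Stewart, A. (2018). Learning geometric concepts with nasty noise. *Proc. STOC*.

[13] Diakonikolas, I., Ren, L. and Zarifis, N. (2024). Reliable learning of halfspaces under Gaussian marginals. arXiv:2411.11238.

[14] Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM* 64.

[15] Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 131–148.

[16] Izzo, Z., Liu, R. and Zou, J. (2023). Data-driven subgroup identification for linear regression. arXiv:2305.00195.

[17] Kang, C., Cho, H., Song, R., Banerjee, M., Laber, E.B. and Kosorok, M.R. (2022). Inference for change-plane regression. arXiv:2206.06140.

[18] Karmalkar, S., Klivans, A. and Kothari, P. (2019). List-decodable linear regression. *Proc. NeurIPS*.

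[19] Tropp, J.A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*, Birkhäuser, 173–202.
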